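# Sub-exponential time Sum-of-Squares is not optimal for ℓ₁-constrained Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse PCA looks for a direction of large variance that involves few coordinates. Lower bounds against the Sum-of-Squares (SoS) hierarchy for this problem are commonly read as evidence that no efficient algorithm can do better. We show that this reading fails for the standard $\ell_1$ formulation. On every $d\times d$ covariance matrix, degree $D$ SoS improves on the basic semidefinite relaxation by a factor of at most $O(D^3\log d)$. On Gaussian data it follows that a single eigenvalue computation beats SoS of degree $d^{1/24-\varepsilon}$ by a polynomial factor. A polynomial gap remains when absolute values are encoded exactly, and it also occurs for a random quartic form on the unit sphere. Our SoS solutions are not obtained by pseudo-calibration. They are actual probability distributions that violate the constraints in a way that low-degree proofs cannot detect.

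## 1 Introduction

Let $S\in\mathbb R^{m\times d}$ hold $m$ samples in dimension $d$, and let $\Sigma=S^TS$. Sparse Principal Components Analysis (PCA) maximizes $x^T\Sigma x$ over unit vectors with at most $k$ nonzero entries. In statistics, sparsity is often imposed through the $\ell_1$ norm instead [2, 3], which gives

$$\mathrm{OPT}(\Sigma)=\max\{x^T\Sigma x:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt k\}.$$

The two optima are within a factor of 4 on every input [4, Theorem 1]. As certification problems they are therefore equivalent up to a constant.

Potechin and Rajendran [1] asked whether Sum-of-Squares (SoS) can improve on the known algorithms for Sparse PCA. They proved lower bounds at degree $d^\varepsilon$ and interpreted them as evidence that those algorithms are optimal. Their program restricts the entries of $x$ to $\{0,\pm1/\sqrt k\}$ and uses only equality constraints. They point out that general vectors can only be harder for SoS, and that the theory largely extends to inequalities. These two remarks suggest asking how much harder the general problem is. In particular:

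*Can known algorithms beat Sum-of-Squares for Sparse PCA?*

For the $\ell_1$ formulation they can, because the hierarchy nearly collapses to its first level. The formal statements are in Section 3.

**Theorem 1.1.** *On every covariance matrix, degree $D$ SoS for $\ell_1$-constrained PCA improves on the basic semidefinite relaxation by a factor of at most $O(D^3\log d)$.*

Known spectral certificates do improve on the basic relaxation by polynomial factors, so we obtain a separation.

**Theorem 1.2.** *On Gaussian data with $m=d^{1/2}$ and $k=d^{3/4}$, one eigenvalue computation certifies $\mathrm{OPT}\le\tilde O(d^{7/8})$, while degree $D$ SoS has value $\Omega(d/D^3)$.*

One may suspect that the usual linear encoding of $|x_j|$ is to blame. An exact encoding helps, but it does not remove the separation.

**Theorem 1.3.** *Suppose that absolute values are encoded exactly. On Gaussian data with $m=d^{1/3}$ and $k=d^{8/9}$, one eigenvalue computation still beats sub-exponential time SoS by a polynomial factor.*

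Table 1 shows both examples.

| Encoding | $m$ | $k$ | True optimum | Eigenvalue certificate | SoS of degree $d^{o(1)}$ |
|---|---|---|---|---|---|
| linear | $d^{1/2}$ | $d^{3/4}$ | $d^{3/4}$ | $d^{7/8}$ | $d$ |
| exact | $d^{1/3}$ | $d^{8/9}$ | $d^{48/54}$ | $d^{50/54}$ | $d^{51/54}$ |

Table 1: Values on Gaussian data, up to factors $d^{o(1)}$, for SoS degree at least 8.

Our contributions are the following.

1. We determine the SoS value of $\ell_1$-constrained PCA on every input, up to a factor $36D^3$ that does not depend on the dimension.
2. We give a standard certification problem with i.i.d. Gaussian input on which a spectral algorithm polynomially outperforms sub-exponential time SoS. We know of no earlier example.
3. We give a way to build SoS solutions that needs no planted distribution, and so can work when the problem is computationally easy.

## 2 Sum-of-Squares algorithms

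We use the strong version of the hierarchy, in which inequality constraints may be multiplied together. Throughout, $D$ is even, $1\le k\le d$ is an integer, and $c,C>0$ denote absolute constants that may change from line to line.

**Definition 2.1** (Pseudo-expectation). *A degree $D$ pseudo-expectation for constraints $g_i\ge0$ and $h_i=0$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ such that*

1. $\tilde{\mathbb E}[1]=1$,
2. $\tilde{\mathbb E}[qh_i]=0$,
3. $\tilde{\mathbb E}[q^2g_{i_1}\cdots g_{i_r}]\ge0$ *for all $r\ge0$,*

*for every polynomial $q$ for which the argument has degree at most $D$.*

**Definition 2.2** (SoS value). *The degree $D$ SoS value of a program is the supremum of the pseudo-expectation of its objective.*

With $O(d)$ variables and constraints, this is a semidefinite program (SDP) of size $d^{O(D)}$. Thus degree $d^\varepsilon$ corresponds to sub-exponential time.

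### 2.1 Related algorithmic techniques

**The basic SDP** The relaxation of d'Aspremont, El Ghaoui, Jordan and Lanckriet [5], with its trace constraint written as an inequality, is

$$\mathrm{SDP}(\Sigma)=\max\Big\{\langle\Sigma,X\rangle:\ X\succeq0,\ \operatorname{tr}X\le1,\ \sum_{j,l}|X_{jl}|\le k\Big\}.$$

Write $X_j$ for the $j$-th column of $X$. Let $\mathrm{SDP}^+$ be the same program with the extra constraint $\sum_j\|X_j\|_2\le\sqrt k$. Constraints of this type appear in [6].

**Moment certificates** Let $s_1,\dots,s_d\in\mathbb R^m$ be the columns of $S$, and let $g\sim\mathcal N(0,I_m)$. For an integer $b\ge1$, define

$$\Lambda_b=\max_h\frac{\sum_jh(s_j)^2}{\mathbb E\,h(g)^2},\qquad \mathrm{Cert}_b=k^{1-1/b}\big((2b-1)!!\,\Lambda_b\big)^{1/b},$$

where $h$ ranges over nonzero homogeneous polynomials of degree $b$. The number $\Lambda_b$ is the top eigenvalue of an explicit matrix of size at most $m^b$.

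By *Gaussian data* we mean that $S$ has i.i.d. $\mathcal N(0,1)$ entries and $d^\delta\le m\le d$ for a fixed $\delta>0$, with $d\to\infty$. The next proposition is essentially known [7, 8]. We include a proof in Appendix C.

**Proposition 2.3.** *For every $S$ we have $\mathrm{OPT}\le\mathrm{Cert}_b$. For fixed $b$ and Gaussian data, with high probability*

$$\mathrm{Cert}_b=O\Big(k\Big(\frac{d+m^b\log d}{k}\Big)^{1/b}\Big).$$

## 3 Lower bounds for ℓ₁-constrained Principal Components Analysis

We state the results here and prove them in the appendix.

### 3.1 Sparse PCA

The standard description of the $\ell_1$ ball gives the program

$$\text{maximize }x^T\Sigma x\ \text{ such that }\ t_j\pm x_j\ge0\ \ (j\le d),\qquad\sum_jt_j\le\sqrt k,\qquad\|x\|_2^2\le1.\tag{L}$$

Let $\mathrm{SoS}_D(\Sigma)$ be its degree $D$ value. Our main theorem lifts every solution of $\mathrm{SDP}^+$ to every degree.

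**Theorem 3.1.** *Let $X$ be feasible for $\mathrm{SDP}^+$ and let $D\ge2$. There is a degree $D$ pseudo-expectation for* (L), *which also satisfies $\sum_jt_j=\sqrt k$, such that*

$$\tilde{\mathbb E}[xx^T]=\kappa X+M,\qquad \kappa\ge\frac1{36D^3},$$

*where $M\succeq0$ is the second moment matrix of a distribution on feasible vectors.*

**Corollary 3.2.** *For every $\Sigma\succeq0$ and $D\ge4$,*

$$\frac{\mathrm{SDP}^+(\Sigma)}{36D^3}\le\mathrm{SoS}_D(\Sigma)\le\mathrm{SDP}^+(\Sigma)\le\mathrm{SDP}(\Sigma)\le2(1+\lceil\log_2d\rceil)\,\mathrm{SDP}^+(\Sigma).$$

**Theorem 3.3.** *For Gaussian data, with high probability, for all $k$ and all $D\ge4$,*

$$\max\Big\{\frac m2,\ \frac{\min(d,k\sqrt m)}{72D^3}\Big\}\le\mathrm{SoS}_D(\Sigma)\le C\min\big(d,\ m+k\sqrt{m\log d}\big).$$

Together with Proposition 2.3 for $b=2$, this gives Theorem 1.2. We add some remarks.

1. *Size of the gap.* Take $d=m^b$ and $k=d/\sqrt m$ for a large fixed $b$. Then $\mathrm{OPT}=\tilde\Theta(k)$ and $\mathrm{Cert}_b=\tilde O(km^{1/(2b)})$, whereas $\mathrm{SoS}_D=\Omega(k\sqrt m/D^3)$.
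2. *Auxiliary variables.* Each inequality $\sqrt k-\langle\sigma,x\rangle\ge0$ with $\sigma\in\{\pm1\}^d$ is a sum of constraints of (L). So the lower bounds also hold when the $\ell_1$ ball is described by all $2^d$ of its facets.
3. *Indefinite objectives.* For any symmetric $A$, such as $\Sigma-mI$, Theorem 3.1 gives $\kappa|\langle A,X\rangle|\le|\tilde{\mathbb E}\,x^TAx|+|\langle A,M\rangle|$. Hence $\max_\pm\mathrm{SoS}_D(\pm A)\ge\max_\pm\mathrm{SDP}^+(\pm A)/(72D^3)$.
4. *No hard testing problem lies behind Theorem 1.2.* The statistic $\Lambda_2$ distinguishes Gaussian data from every input with $\mathrm{OPT}\ge d^{7/8}\log d$, in polynomial time.

Now add the constraints $t_j^2=x_j^2$ to (L), so that $t_j=|x_j|$. Let $\mathrm{SoS}^{\rm abs}_D(\Sigma)$ be the resulting value.

**Theorem 3.4.** *For Gaussian data, with high probability, for all $k$ and all $D\ge8$,*

$$\frac{c\,\min\big(\sqrt{kd},\ k^{7/8}\sqrt m\big)}{(D\log d)^{15}}\le\mathrm{SoS}^{\rm abs}_D(\Sigma)\le\mathrm{Cert}_2.$$

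When $m^2\le d\le mk^{3/4}$, the value is therefore $\sqrt{kd}$ up to a factor $(D\log d)^{O(1)}$. The stronger program captures $\mathrm{Cert}_2$ but misses $\mathrm{Cert}_3$. At $m=d^{1/3}$ and $k=d^{8/9}$ we have $\sqrt{kd}=d^{51/54}$ and $\mathrm{Cert}_3=\tilde O(d^{50/54})$. This gives Theorem 1.3 for $D\le d^{1/900}$.

Our solution at these parameters has $t=x$. So the same gap holds for nonnegative Sparse PCA, whose constraints are just $x\ge0$, $\sum_jx_j\le\sqrt k$ and $\|x\|_2\le1$.

**Prior work on algorithms** d'Orsi, Kothari, Novikov and Steurer [8] certify bounds of order $k(d/k)^{1/b}$ when $d\ge\tilde\Omega(m^b)$. Diakonikolas, Hopkins, Pensia and Tiegel [9] improve on $\mathrm{Cert}_2$ when $d<m^2$. Both use SoS with Boolean variables for the support. Our results show that this choice of variables matters: the same hierarchy, applied to an equivalent convex constraint, needs polynomial degree to match the bounds of [8].

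**Prior work on hardness** Lower bounds at degrees 2 and 4 appear in [10] and [11], and a worst-case gap for the basic SDP appears in [12]. At degree $d^{\Omega(\varepsilon)}$, Potechin and Rajendran [1] obtain the value $m+d^{-\varepsilon}\sqrt m\min(\sqrt d,k)$ for their program. Theorem 3.3 is polynomially larger when $m\ll d$ and $k\gg\sqrt d$. It does not extend to their program, where it would contradict [8].

### 3.2 Tensor PCA

The Tensor PCA program of [1] maximizes a form over the unit sphere, so it leaves no choice of encoding. The separation occurs there too, for a structured random tensor of order 4.

Let $m=d^{1/2}$, $k=d^{3/4}$ and $B=d^{7/8}\log d$. For $w\in\mathbb R^{2d}$, put $x(w)_j=\sqrt k\,(w_j^2-w_{d+j}^2)$ and

$$F_S(w)=\|Sx(w)\|_2^2-B\|x(w)\|_2^2 .$$

**Theorem 3.5.** *For Gaussian data, with high probability, a polynomial time algorithm certifies that $F_S\le B$ on the unit sphere. For every $D\ge2$, the degree $2D$ SoS value of $\max\{F_S(w):\|w\|_2^2=1\}$ is at least $d/(72D^3)-B$.*

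**Prior work** For tensors with independent entries, the SoS lower bounds of [1, 13] agree in exponent with the known spectral certificates. Theorem 3.5 shows that this agreement can fail when the coefficients are quadratic functions of a Gaussian matrix.

## 4 Related work

Many high-degree SoS lower bounds for random problems, including those of [1], use pseudo-calibration [14]. Mohanty, Raghavendra and Xu [15] and Kunisky [16] lift degree 2 solutions on the hypercube under incoherence assumptions. Theorem 3.1 is a lifting theorem in their spirit that needs no such assumption.

Polynomial time algorithms are known to go past SoS lower bounds by using exact algebraic structure. Examples are Gaussian elimination for parity equations [17] and lattice reduction for noiseless clustering [18]. Jia and Vijayaraghavan [19] exhibit a recent failure of the related low-degree method.

Inequalities for derivatives of polynomials were used to prove degree lower bounds by Stengle [20], and later by Baldi and Slot [21]. We borrow this idea and combine it with Gaussian integration by parts.

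## 5 Conclusion

For $\ell_1$-constrained PCA, degree $D$ SoS is within $O(D^3)$ of one small SDP on every input, and a spectral algorithm beats it polynomially on Gaussian input. An SoS lower bound of polynomial degree for a natural program therefore need not indicate computational hardness. We have not determined the best power of $D$ in Theorem 3.1, nor the exponent of $\mathrm{SoS}^{\rm abs}_D$ in all parameter regimes.

## A Overview and proof techniques

**Why SoS misses the certificate** The bound $\mathrm{Cert}_2$ rests on Hölder's inequality. In one coordinate this reads $4xz\le2t+x^2+z^4$ for $|x|\le t$. Substituting $x=\alpha\beta$ and $2t=\alpha^2+\beta^2$ gives

$$\alpha^2+\beta^2+\alpha^2\beta^2+z^4-4\alpha\beta z\ge0,$$

which is the Choi–Lam polynomial. With exact absolute values, $\mathrm{Cert}_3$ rests on $3tz^2\le t+t^2+z^6$, and $t=\alpha^2$ turns this into the Motzkin polynomial. Neither is a sum of squares [22]. This is motivation only, since it rules out just the obvious proofs.

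**The construction** A Gaussian vector with covariance proportional to $X$ has the right objective value, but its $\ell_1$ norm may be far too large. By integration by parts, multiplying a test polynomial by $x_j$ amounts to differentiating it in the direction $X_j$.

We therefore add rare, long jumps in the directions $\pm X_j$, each of which also increases $t_j$. Multiplying by $t_j$ then averages the test polynomial along these jumps. For a nonnegative polynomial of low degree, the average controls the derivative. So $t_j\pm x_j$ behaves as if it were nonnegative.

**Organization of the appendix** Appendix B proves Theorem 3.1. Appendix C derives its consequences and proves the upper bounds. Appendix D proves the lower bound in Theorem 3.4.

## B Proof of the main theorem

### B.1 Two inequalities for polynomials

**Lemma B.1.** *If $\varphi$ is a polynomial of degree at most $D$ that is nonnegative on $[0,\infty)$, then $|\varphi'(0)|\le D^2\int_0^\infty\varphi(s)e^{-s}ds$.*

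*Proof.* Let $D=2n$. By the Markov–Lukács theorem, $\varphi=A^2+sB^2$ with $\deg A\le n$ and $\deg B\le n-1$. Thus $\varphi'(0)=2A(0)A'(0)+B(0)^2$.

The Laguerre polynomials $L_i$ are orthonormal for $e^{-s}$, with $L_i(0)=1$ and $L_i'(0)=-i$. The orthonormal polynomials for $se^{-s}$ have absolute value $\sqrt{i+1}$ at $0$. Expanding $A$ and $B$ in these bases and applying Cauchy–Schwarz gives

$$|A(0)A'(0)|\le n(n+1)\int A^2e^{-s}ds,\qquad B(0)^2\le\frac{n(n+1)}2\int sB^2e^{-s}ds.$$

Finally, $2n(n+1)\le D^2$. ∎

**Lemma B.2.** *If $G$ is a centered Gaussian vector and $\deg q\le n$, then $\mathbb E[\|G\|_2^2\,q(G)^2]\le(4n+2)\,\mathbb E\|G\|_2^2\;\mathbb E\,q(G)^2$.*

*Proof.* Diagonalize the covariance. In the Hermite basis, multiplication by a standard Gaussian coordinate is the sum of a raising and a lowering operator. On polynomials of degree at most $n$, these have norms at most $\sqrt{n+1}$ and $\sqrt n$. Now use $(\sqrt{n+1}+\sqrt n)^2\le4n+2$ and sum over the coordinates. ∎

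### B.2 The distribution

For $(x,t)\in\mathbb R^{2d}$, write $T=\sum_jt_j$ and $\Psi=T^2-k\|x\|_2^2$. Define the convex cone

$$\mathcal C=\{(x,t):\ |x_j|\le t_j\text{ for all }j,\quad 2\sqrt k\,\|x\|_2\le T\}.$$

Let $\omega_j=\|X_j\|_1+\sqrt k\|X_j\|_2$, so that $\sum_j\omega_j\le2k$. For each $j$ with $\omega_j>0$, put $u_j=X_j/\omega_j$ and

$$r_j^\pm=\big(\pm u_j,\ \ |u_j|+(2-\|u_j\|_1)e_j\big),\qquad\theta_j=\frac{D\omega_j}{2k},$$

where $|u_j|$ is taken entrywise. We have $\|u_j\|_1\le1$, $\sqrt k\|u_j\|_2\le1$ and $T(r_j^\pm)=2$. Hence $r_j^\pm\in\mathcal C$. Moreover, both $t_j+x_j$ and $t_j-x_j$ are at least 1 at each of $r_j^+$ and $r_j^-$.

Take independent random variables $G\sim\mathcal N(0,X/(Dk))$ and $\gamma_j^\pm\sim\mathrm{Gamma}(\theta_j)$, the latter with shape $\theta_j$ and scale 1. Set

$$Y=(G,\,2e_1)+\sum_{j,\pm}\gamma_j^\pm r_j^\pm .$$

Then $T(Y)=2(1+\Gamma)$, where $\Gamma=\sum\gamma_j^\pm$ is a gamma variable of shape $\Theta=2\sum_j\theta_j\le2D$.

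**Definition B.3.** *For a polynomial $F$ on $\mathbb R^{2d}$, let $\bar F(z)=\mathbb E\,F(z+Y)$. Call $F$* good *if $\bar F\ge0$ on $\mathcal C$.*

### B.3 Positivity

**Lemma B.4.** *For every integer $n\ge0$ and polynomial $q$, the polynomial $T^nq^2$ is good. If $\deg q\le D/2-1$, then $T^nq^2\Psi$ is good.*

*Proof.* Fix $z\in\mathcal C$ and condition on the gamma variables. Then $z+Y=(x',t')+(G,2e_1)$ for a fixed $(x',t')\in\mathcal C$. At this point $T=T'+2$ is a positive constant, where $T'=\sum_jt_j'$. This proves the first claim. Also

$$\Psi(z+Y)\ge(T'+2)^2-2k\|x'\|_2^2-2k\|G\|_2^2\ge4-2k\|G\|_2^2 .$$

By Lemma B.2 and $\operatorname{tr}X\le1$, we have $\mathbb E_G[\|G\|_2^2q^2]\le\frac{2D}{Dk}\mathbb E_G[q^2]$. This proves the second claim. ∎

**Lemma B.5.** *Let $F$ be good, with $\deg F\le D$. Let $\ell=t_j+\sigma x_j$ with $\sigma=\pm1$. Then $\ell F$ is good.*

*Proof.* Fix $z\in\mathcal C$. Since $\ell$ is linear,

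$$\overline{\ell F}(z)=\ell\big(z+(0,2e_1)\big)\bar F(z)+\sigma\,\mathbb E[G_jF(z+Y)]+\sum_{l,\pm}\ell(r_l^\pm)\,\mathbb E[\gamma_l^\pm F(z+Y)].$$

The first term is nonnegative. Size-biasing a $\mathrm{Gamma}(\theta)$ variable gives $\mathrm{Gamma}(\theta+1)$, which amounts to adding an independent exponential variable. Hence

$$\mathbb E[\gamma_l^\pm F(z+Y)]=\theta_l\int_0^\infty\bar F(z+sr_l^\pm)e^{-s}ds\ge0 .$$

So every term of the last sum is nonnegative. If $\omega_j=0$, then $G_j=0$ and we are done.

Otherwise let $\varphi_\pm(s)=\bar F(z+sr_j^\pm)$. These polynomials have degree at most $D$ and are nonnegative on $[0,\infty)$. Since $(X_j,0)=\frac{\omega_j}2(r_j^+-r_j^-)$, Gaussian integration by parts gives

$$\mathbb E[G_jF(z+Y)]=\frac1{Dk}\,\partial_{(X_j,0)}\bar F(z)=\frac{\theta_j}{D^2}\big(\varphi_+'(0)-\varphi_-'(0)\big).$$

Keep only the two terms with $l=j$ in the sum, and use $\ell(r_j^\pm)\ge1$. By Lemma B.1,

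$$\overline{\ell F}(z)\ge\theta_j\sum_\pm\Big(\int_0^\infty\varphi_\pm(s)e^{-s}ds-\frac{|\varphi_\pm'(0)|}{D^2}\Big)\ge0.\qquad∎$$

### B.4 Normalization

*Proof of Theorem 3.1.* With $T=T(Y)$, define

$$\tilde{\mathbb E}[F]=\frac{\mathbb E\big[T^DF(\sqrt k\,Y/T)\big]}{\mathbb E[T^D]}.$$

Then $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}$ vanishes on all multiples of $\sqrt k-\sum_jt_j$.

Every other polynomial in condition 3 of Definition 2.1 can be written as $F=q^2\ell_1\cdots\ell_r(1-\|x\|_2^2)^e$. Here $e\in\{0,1\}$ and each $\ell_i$ has the form $t_j\pm x_j$. Let $\hat q(z)=T(z)^{\deg q}q(\sqrt kz/T(z))$, which is a polynomial of degree at most $\deg q$. Then

$$T^DF(\sqrt k\,Y/T)=k^{r/2}\,\big(\ell_1\cdots\ell_r\;T^{D-\deg F}\,\hat q^{\,2}\,\Psi^e\big)(Y).$$

The polynomial in parentheses has degree at most $D$. It is good by Lemma B.4 and $r$ applications of Lemma B.5. Taking $z=0$ gives $\tilde{\mathbb E}[F]\ge0$.

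For the second moments, write the $x$-part of $Y$ as $G+x'$. The vector $G$ is centered and independent of $(x',T)$, so

$$\tilde{\mathbb E}[xx^T]=\frac{\mathbb E\,T^{D-2}}{D\,\mathbb E\,T^D}\,X+\frac{\mathbb E\big[T^D(\sqrt kx'/T)(\sqrt kx'/T)^T\big]}{\mathbb E\,T^D}.$$

Since $\sum\gamma_j^\pm r_j^\pm\in\mathcal C$, the vector $\sqrt kx'/T$ is always feasible. So the last term is a matrix $M$ of the required kind.

Integration by parts for the gamma density gives

$$\mathbb E[\Gamma(1+\Gamma)^n]=\Theta\,\mathbb E(1+\Gamma)^n+n\,\mathbb E[\Gamma(1+\Gamma)^{n-1}]\le(\Theta+n)\,\mathbb E(1+\Gamma)^n.$$

For $n\le D-1$ it follows that $\mathbb E\,T^{n+1}\le2(1+\Theta+n)\mathbb E\,T^n\le6D\,\mathbb E\,T^n$. Hence the coefficient of $X$ is at least $1/(36D^3)$. ∎

## C Applications and upper bounds

### C.1 Arbitrary inputs

*Proof of Corollary 3.2.* The first inequality follows from Theorem 3.1, and the third is trivial.

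For the second, take a degree 4 pseudo-expectation and let $X=\tilde{\mathbb E}[xx^T]$. Then $X\succeq0$ and $\operatorname{tr}X\le1$. Each of $t_jt_l\pm x_jx_l$ is an average of two products of constraints. So $\sum|X_{jl}|\le\tilde{\mathbb E}\,T^2\le k$, where the last step uses $k-T^2=(\sqrt k-T)(\sqrt k+T)$. For a unit vector $v$,

$$2(1\pm\langle v,x\rangle)=(1-\|x\|_2^2)+\|v\pm x\|_2^2,$$

$$2(t_j-x_j\langle v,x\rangle)=(t_j-x_j)(1+\langle v,x\rangle)+(t_j+x_j)(1-\langle v,x\rangle).$$

Therefore $\|X_j\|_2\le\tilde{\mathbb E}\,t_j$, and $X$ is feasible for $\mathrm{SDP}^+$.

For the last inequality, let $X$ be feasible for $\mathrm{SDP}$ and put $L=1+\lceil\log_2d\rceil$. Split the indices into $L$ classes, according to whether $X_{jj}$ lies in $[0,1/d]$ or in $(2^{i-1}/d,2^i/d]$ for some $i\ge1$. Let $X'$ keep only the entries whose two indices are in the same class.

Then $X'\succeq0$, and $X\preceq LX'$ by Cauchy–Schwarz. Also $\|X_j'\|_\infty\le2X_{jj}+1/d$, so

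$$\sum_j\|X_j'\|_2\le\sum_j\sqrt{\|X_j'\|_1\,(2X_{jj}+1/d)}\le\sqrt{3k}.$$

Thus $X'/2$ is feasible for $\mathrm{SDP}^+$. ∎

### C.2 Gaussian inputs

For Gaussian data, standard tail bounds give, with high probability,

$$\tfrac m2\le\|s_j\|_2^2\le2m,\qquad|\langle s_j,s_l\rangle|\le C\sqrt{m\log d}\ \ (j\ne l),\qquad\|\Sigma\|\le9d.\tag{1}$$

Chevet's inequality and Gaussian concentration also give $\mathrm{OPT}=O(m+k\log d)$.

Conversely, (1) implies $\mathrm{OPT}\ge m/2$ and $\mathrm{OPT}\ge ck$. For the latter, take $x_j=\operatorname{sign}\langle s_j,g\rangle/\sqrt k$ for $j\le k$ and $x_j=0$ otherwise. Then $\mathbb E_g\langle Sx,g\rangle\ge c\sqrt{km}$, while $\mathbb E\|g\|_2\le\sqrt m$.

*Proof of Theorem 3.3.* Let $\Pi$ be a rank $m$ orthogonal projection whose range contains the row space of $S$. Since $\|\Pi\|_F=\sqrt m$, we have $\sum|\Pi_{jl}|\le d\sqrt m$ and $\sum_j\|\Pi_j\|_2\le\sqrt{dm}$.

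Put $\beta=\min\big(1/m,\ k/(d\sqrt m)\big)$. Then $\beta^2dm\le k/\sqrt m\le k$, so $\beta\Pi$ is feasible for $\mathrm{SDP}^+$. Its value is $\beta\operatorname{tr}\Sigma\ge\frac12\min(d,k\sqrt m)$. The lower bound follows from Corollary 3.2 and $\mathrm{OPT}\ge m/2$.

For the upper bound, $\mathrm{SDP}(\Sigma)$ is at most $\|\Sigma\|$, and also at most $\max_j\Sigma_{jj}+k\max_{j\ne l}|\Sigma_{jl}|$. ∎

*Proof of Proposition 2.3.* For a unit vector $y$, taking $h=\langle y,\cdot\rangle^b$ gives $\|S^Ty\|_{2b}^{2b}\le(2b-1)!!\,\Lambda_b$. Hölder's inequality gives

$$\langle y,Sx\rangle\le\|x\|_1^{1-1/b}\|x\|_2^{1/b}\|S^Ty\|_{2b}.$$

Hence $\mathrm{OPT}\le\mathrm{Cert}_b$.

Let the vector $\psi$ list a basis of the homogeneous polynomials of degree $b$ that is orthonormal for the Gaussian measure. Then $\Lambda_b=\|\sum_j\psi(s_j)\psi(s_j)^T\|$ and $\mathbb E\,\psi\psi^T=I$. If $h(s)=\langle A,s^{\otimes b}\rangle$ with $A$ symmetric, its top Hermite component shows that $\mathbb E\,h^2\ge b!\|A\|_F^2$. Hence $\|\psi(s)\|_2^2\le\|s\|_2^{2b}$.

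We use the matrix Chernoff bound [23]. If $Y_j\succeq0$ are independent $n\times n$ matrices of norm at most $L$, then $\Pr[\|\sum Y_j\|\ge R]\le n2^{-R/L}$ for $R\ge6\|\sum\mathbb EY_j\|$. Apply it to $Y_j=\psi(s_j)\psi(s_j)^T\mathbf 1[\|s_j\|_2^2\le2m]$, with $L=(2m)^b$ and $n\le d^b$. Together with (1), this gives $\Lambda_b=O(d+m^b\log d)$. ∎

*Proof of the upper bound in Theorem 3.4.* Let $z=\Sigma x$, $F=\|Sx\|_2^2=\sum_jx_jz_j$ and $W=\sum_jt_jz_j^2$. The polynomial inequalities below all have SoS proofs of degree at most 8. Sum the identity

$$t_j(\lambda^2+z_j^2)-2\lambda x_jz_j=\tfrac12(t_j-x_j)(\lambda+z_j)^2+\tfrac12(t_j+x_j)(\lambda-z_j)^2$$

over $j$, with $\lambda=F/\sqrt k$, and use $\sum_jt_j\le\sqrt k$. This gives $F^2\le\sqrt k\,W$ in degree 5.

Put $A=\sqrt{3\Lambda_2}$. The polynomial $A^2F^2-\sum_jz_j^4$ is a positive semidefinite quadratic form in the coefficients of $\langle Sx,\cdot\rangle^2$, so it is a sum of squares. Using $\sum_jt_j^2=\|x\|_2^2\le1$, we get

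$$2AFW\le A^2F^2\sum_jt_j^2+\sum_jz_j^4\le2A^2F^2 .$$

Since $F$ is a sum of squares, $F^3\le\sqrt k\,FW\le\mathrm{Cert}_2\,F^2$. Cauchy–Schwarz gives $(\tilde{\mathbb E}F^2)^2\le\tilde{\mathbb E}F\cdot\tilde{\mathbb E}F^3$. Hence $(\tilde{\mathbb E}F)^2\le\tilde{\mathbb E}F^2\le\mathrm{Cert}_2\,\tilde{\mathbb E}F$. ∎

### C.3 Tensor PCA

*Proof of Theorem 3.5.* The algorithm checks that $\mathrm{Cert}_2\le B$, which holds with high probability. For a unit vector $w$, the vector $x=x(w)$ has $\|x\|_1\le\sqrt k$. So $x/\max(1,\|x\|_2)$ is feasible, and $\|Sx\|_2^2\le B(1+\|x\|_2^2)$. This says that $F_S(w)\le B$.

For the lower bound, take the pseudo-expectation used for Theorem 3.3. Define a functional on polynomials in $w$ of degree at most $2D$ as follows. Monomials with an odd exponent get the value 0. In the other monomials, substitute

$$w_j^2=\frac{t_j+x_j}{2\sqrt k},\qquad w_{d+j}^2=\frac{t_j-x_j}{2\sqrt k}.$$

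The constraint $\|w\|_2^2=1$ holds because $\sum_jt_j=\sqrt k$. Any $q$ of degree at most $D$ can be written as $\sum_Jq_J\prod_{i\in J}w_i$, where each $q_J$ is a polynomial in the squares $w_i^2$. Then $q^2$ receives the value $\sum_J\tilde{\mathbb E}[q_J^2\prod_{i\in J}w_i^2]\ge0$. Finally, $x(w)$ becomes $x$, and $\tilde{\mathbb E}\|x\|_2^2\le1$. ∎

## D Exact absolute values: quantitative bounds

We prove the lower bound in Theorem 3.4 for every $S$ that satisfies (1). Jumps in $t_j$ are now limited by the $\ell_2$ constraint, so they are too small to control first derivatives. We make each coordinate a quadratic function of a Gaussian vector, chosen so that the jumps only have to control fourth derivatives.

### D.1 The distribution

Let $v_j=s_j/\|s_j\|_2$ and $\rho_{jl}=\langle v_j,v_l\rangle$. By (1), $|\rho_{jl}|\le\mu:=C\sqrt{(\log d)/m}$ for $j\neq l$. Let $C_0$ be a large absolute constant. The constants $c,C$ below do not depend on it. Set

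$$N=\lceil C_0D\log d\rceil,\qquad a^2=N^{-8}\min\Big(\sqrt{d/k},\ \frac1{\mu k^{1/8}}\Big),\qquad\eta=\frac{\sqrt k}{dN^3},\qquad Z=ak^{1/8}N^4 .$$

It suffices to achieve the value $cka^2N^{-6}$. If $a<1$, this follows from $\mathrm{OPT}\ge ck$. So assume $a\ge1$. Then $N^{16}\le d$, $a^4\le d/k$, $N^4\le Z\le d$, and

$$aZ\mu\le N^{-4},\qquad\eta a^2Z^2\le N^{-11},\qquad\eta d\,(a/Z)^4=N^{-19}.\tag{2}$$

Let $\alpha$ have density $\frac12(1+\alpha-\frac75\alpha^3)\ge\frac3{10}$ on $[-1,1]$. Its first three moments are $\frac4{75}$, $\frac13$ and $0$. Define

$$\hat f(s)=1+\tfrac4{75}as+\tfrac16a^2s^2,\qquad f(z)=\hat f(\partial_\sigma)\,e^{\sigma z-\sigma^2/2}\Big|_{\sigma=0}=1+\tfrac4{75}az+\tfrac16a^2(z^2-1).$$

Each index $j$ is *active* with probability $1/d$, independently. If $j$ is active, $(\zeta_j,\xi_j)$ is uniform in $\mathcal B=[-Z,Z]\times[0,N^{-2}]$. Otherwise $(\zeta_j,\xi_j)=(0,0)$. With an independent $g\sim\mathcal N(0,I_m)$, put

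$$y=g+\sum_l\zeta_lv_l,\qquad p_j=\eta f(\langle v_j,y\rangle)+\xi_j .$$

Let $K=\{x\in\mathbb R^d:\sum_jx_j\le\sqrt k,\ \|x\|_2\le1\}$, with no sign constraints. Let $U$ be uniform on $[\frac1{2d},\frac1d]^d\subset K$. Write $x_J=\prod_{j\in J}x_j$.

**Proposition D.1.** *If $|J|\le D$, $\deg Q\le D$ and $Q\ge0$ on $K$, then $\mathbb E[p_JQ(p)]+\mathbb E[U_JQ(U)]\ge0$.*

*Proof of the lower bound in Theorem 3.4.* Let $x=t$ be distributed as the equal mixture of $p$ and $U$. When $x=t$, every polynomial in condition 3 of Definition 2.1 has the form $x_JQ(x)$ with $Q\ge0$ on $K$. By Proposition D.1, the mixture is a degree $D$ pseudo-expectation.

Since $f'$ is affine and $y$ is centered, Gaussian integration by parts gives

$$\mathbb E\langle Sp,g\rangle=\tfrac4{75}\eta a\sum_j\|s_j\|_2\ge c\,\eta ad\sqrt m.$$

By Cauchy–Schwarz, $\mathbb E\|Sp\|_2^2\ge c(\eta ad)^2=cka^2N^{-6}$. ∎

### D.2 Concentration

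**Lemma D.2.** *Fix $(\zeta_l,\xi_l)\in\mathcal B$ for all $l$, with at most $2N$ of these pairs nonzero. Then $\Pr_g[p\notin K]\le2e^{-N}$.*

*Proof.* We have $\|\xi\|_1\le2/N$. Write $F_l=\eta f(g_l+c_l)$, where $g_l=\langle v_l,g\rangle$ and $c_l=\sum_i\rho_{li}\zeta_i$. Then

$$F_l/\eta=\hat f(c_l)+\hat f'(c_l)\,g_l+\tfrac16a^2(g_l^2-1).$$

If $\zeta_l\ne0$, then $|c_l|\le2Z$, so $\|F_l\|_{L^2}\le C\eta a^2Z^2\le CN^{-11}$.

If $\zeta_l=0$, then $a|c_l|\le2NaZ\mu\le1$. The three coefficients are then $O(1)$, $O(a)$ and $O(a^2)$. For distinct indices $l,l'$ of this kind,

$$\mathbb EF_l^2\le C\eta^2a^4,\qquad|\mathbb EF_lF_{l'}|\le C\eta^2(1+a^2\mu+a^4\mu^2)\le C\eta^2.$$

Summing over all indices gives $\|\sum F_l\|_{L^2}\le C\sqrt kN^{-3}$ and $\sum\mathbb EF_l^2\le CN^{-6}$.

Gaussian hypercontractivity says that $\|F\|_{L^q}\le q\|F\|_{L^2}$ for quadratic $F$ and $q\ge2$. So $\|\sum F_l\|_{L^N}\le C\sqrt kN^{-2}$ and $\|\sum F_l^2\|_{L^N}\le CN^{-4}$. Each of these two variables exceeds $e$ times its $L^N$ norm with probability at most $e^{-N}$. When neither does, $p\in K$. ∎

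### D.3 One coordinate

Let $(\zeta,\xi)$ be distributed as $(\zeta_j,\xi_j)$. Define a positive measure $\nu$ on $\mathcal B$, of total mass at most 1, by

$$\nu[R]=\eta\,\mathbb E\,R(a\alpha,0)+\mathbb E[\xi R(\zeta,\xi)].$$

Write $\|R\|=\nu[|R|]$. For integers $i,n\ge0$, define

$$\mathcal L_{i,n}[R]=\mathbb E\Big[\big(\eta\hat f(\partial_\sigma)+\xi\big)\big(\sigma^i\zeta^ne^{\sigma\zeta}R(\sigma+\zeta,\xi)\big)\Big|_{\sigma=0}\Big].$$

This vanishes for $i>2$.

**Lemma D.3.** *Let $R(\tau,\xi)$ be a polynomial of degree at most $2D$ in each variable. Then $|\mathcal L_{0,0}[R]-\nu[R]|\le N^{-2}\|R\|$. For $(i,n)\ne(0,0)$, we have $|\mathcal L_{i,n}[R]|\le(Ca)^i(2Z)^n\|R\|$.*

*Proof.* Let $M=\max_{\mathcal B}|R|$. Markov's inequality for polynomials says that $\|P'\|_\infty\le(\deg P)^2\|P\|_\infty$ on $[-1,1]$. On $\mathcal B$ it gives

$$|\partial_\tau^rR|\le(4D^2/Z)^rM,\qquad|\partial_\xi R|\le8D^2N^2M.$$

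So $|R|\ge M/2$ on a sub-rectangle whose sides are a $c/D^2$ fraction of those of $\mathcal B$. On at least half of this rectangle, $\xi\ge cN^{-2}/D^2$. Hence $\|R\|\ge cM/(dD^6N^2)$, and so $M\le dN^8\|R\|$.

We split $\mathcal L_{i,n}[R]$ into three parts.

*The term with $\xi$.* It is zero if $i\ge1$. If $i=0$, it equals $\mathbb E[\xi\zeta^nR(\zeta,\xi)]$, which has absolute value at most $Z^n\|R\|$.

*The term with $\eta$, on the active event.* By (2), its absolute value is at most $C\eta a^2Z^{n+2}M/d\le CN^{-3}Z^n\|R\|$.

*The term with $\eta$, on the inactive event.* It is zero if $n\ge1$. If $n=0$, it equals

$$(1-1/d)\,\eta\,\hat f(\partial_\sigma)\big(\sigma^iR_3(\sigma)\big)\big|_{\sigma=0},$$

where $R_3$ is the cubic Taylor polynomial of $R(\cdot,0)$ at $0$. For $|\tau|\le a$, (2) gives

$$\eta\,|R(\tau,0)-R_3(\tau)|\le\eta\,(4D^2a/Z)^4M\le N^{-3}\|R\|.$$

If $i=0$, the moments of $\alpha$ give exactly $\hat f(\partial)R_3(0)=\mathbb E\,R_3(a\alpha)$. So this part differs from $\eta\,\mathbb E\,R(a\alpha,0)$ by at most $CN^{-3}\|R\|$. If $i\in\{1,2\}$, apply the equivalence of norms on cubics to $s\mapsto R_3(as)$. It bounds this part by $Ca^i\eta\,\mathbb E|R_3(a\alpha)|\le Ca^i\|R\|$.

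Adding the three parts proves both claims. ∎

### D.4 All coordinates

*Proof of Proposition D.1.* Let $q_0=\mathbb E\,Q(U)\ge0$. Then $\mathbb E[U_JQ(U)]\ge(2d)^{-D}q_0$. We will show that

$$\mathbb E[p_JQ(p)]\ge-d^{CD}e^{-N/2}q_0,\tag{3}$$

which suffices once $C_0$ is large.

*A crude bound.* Expand $Q$ in products of Legendre polynomials on the cube that supports $U$. There are at most $(d+1)^D$ terms. Since $Q\ge0$ on the cube, each coefficient is at most $3^Dq_0$ in absolute value. The Legendre polynomial of degree $n$ is bounded at $s\in\mathbb R$ by $(2\max(1,|s|))^n$. Therefore

$$|Q(x)|\le q_0\big(Cd^2(1+\|x\|_\infty)\big)^D\quad\text{for all }x.$$

We always have $\|p\|_\infty\le d^C(1+\max_l|\langle v_l,g\rangle|)^2$. So for any fixed pairs $(\zeta_l,\xi_l)\in\mathcal B$,

$$\mathbb E_g[(1+p_J^2)\,Q(p)^2]\le d^{CD}q_0^2.\tag{4}$$

More than $N$ indices outside $J$ are active with probability at most $1/N!\le e^{-N}$. By (4), the contribution of this event is within the error allowed in (3).

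*Conditioning.* Now fix the pairs $(\zeta_l,\xi_l)$ for $l\notin J$, with at most $N$ of them active. Put $y_0=\sum_{l\notin J}\zeta_lv_l$. Let $R((\zeta_j,\xi_j)_{j\in J})=\mathbb E_gQ(p)$, which is a polynomial of degree at most $2D$. Since $Q\ge0$ on $K$, Lemma D.2, (4) and Cauchy–Schwarz give

$$R\ge-d^{CD}e^{-N/2}q_0\quad\text{on }\mathcal B^J.\tag{5}$$

Shifting $g$ by $\sum_{j\in J}\sigma_jv_j$ gives the identity

$$\mathbb E_g\Big[Q(p)\prod_{j\in J}e^{\sigma_j\langle v_j,y\rangle-\sigma_j^2/2}\Big]=e^{H}\,R(\sigma+\zeta,\xi)\prod_{j\in J}e^{\sigma_j\zeta_j},$$

where

$$H=\sum_{j\in J}\langle v_j,y_0\rangle\sigma_j+\sum_{j,l\in J,\ j\ne l}\rho_{jl}\,\sigma_j\big(\zeta_l+\tfrac12\sigma_l\big).$$

Apply $\prod_{j\in J}(\eta\hat f(\partial_{\sigma_j})+\xi_j)$ at $\sigma=0$ to both sides, and average over the pairs in $J$. Write $e^H=\sum h_{\mathbf i,\mathbf n}\sigma^{\mathbf i}\zeta^{\mathbf n}$. The conditional expectation of $p_JQ(p)$ is then

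$$E=\sum_{\mathbf i,\mathbf n}h_{\mathbf i,\mathbf n}\Big(\bigotimes_{j\in J}\mathcal L_{i_j,n_j}\Big)[R].$$

The sum is finite, because every term of $H$ contains some $\sigma_j$.

*Comparison with $\nu$.* Suppose that functionals $\phi_j$ satisfy $|\phi_j[P]|\le c_j\|P\|$ for the polynomials $P$ of Lemma D.3. Applying these bounds one coordinate at a time gives $|(\bigotimes\phi_j)[R]|\le\nu^{\otimes J}[|R|]\prod c_j$. Write $\mathcal L_{0,0}=\nu+(\mathcal L_{0,0}-\nu)$ and expand. Lemma D.3 gives

$$\big|E-\nu^{\otimes J}[R]\big|\le\big((1+N^{-2})^De^{\bar H}-1\big)\,\nu^{\otimes J}[|R|].$$

Here $\bar H$ is $H$ with its coefficients replaced by their absolute values, evaluated at $\sigma_j=Ca$ and $\zeta_j=2Z$. Since $|\langle v_j,y_0\rangle|\le NZ\mu$, (2) gives

$$\bar H\le C(DN+D^2)\,aZ\mu\le CN^{-2}.$$

So the factor in front of $\nu^{\otimes J}[|R|]$ is at most 1, and

$$E\ge\nu^{\otimes J}\big[R-|R|\big]\ge-2d^{CD}e^{-N/2}q_0$$

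by (5). Averaging over the conditioning proves (3). ∎
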